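# AnchorVR-MGDA: Sharp High-Probability Complexity for Generalized-Smooth Multi-Objective Optimization, and Rates Below $\epsilon^{-3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic multi-objective optimization (MOO) seeks an $\epsilon$-Pareto stationary point of $K$ objectives from noisy gradients. Under mean-square generalized smoothness, ClipVR-MGDA succeeds with probability $1-\theta$ after $\mathcal O(K^{5/2}\theta^{-3}\epsilon^{-3})$ oracle calls. We propose *AnchorVR-MGDA*, which needs $\mathcal O(\epsilon^{-3}+\epsilon^{-2}\lambda\log^3\lambda)$ calls, where $\lambda=\log(8K/\theta)$. The leading term depends on neither $K$ nor $\theta$. The smoothness function may grow arbitrarily fast, and the output is at least as good as the initial point in every objective. A lower bound matches this complexity up to the factor $\log^3\lambda$ in the second term.

We also improve the order in $\epsilon$ on each fixed problem. The cost is $o(\epsilon^{-3})$ with no further assumption, and $\tilde{\mathcal O}(\epsilon^{-3+1/(m-1)})$ for a bounded sublevel set in $\mathbb R^m$. If the objectives are also analytic or o-minimal, it is $\mathcal O(\epsilon^{-2}\log\log(1/\epsilon))$, which is optimal for methods that are correct at all accuracies simultaneously.

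## 1 Introduction

Training one model for several tasks leads to the problem

$$\min_{x\in\mathbb R^m}F(x):=\big(f^1(x),\dots,f^K(x)\big),\qquad f^k(x)=\mathbb E_\xi[f^k(x;\xi)].$$

The multiple-gradient descent algorithm (MGDA) of Désidéri (2012) follows a direction that improves all objectives, and stops at a Pareto stationary point. Its stochastic versions must find such directions from estimated gradients.

Our starting point is Theorem 1 of Anonymous (2026). It shows that ClipVR-MGDA attains average Pareto stationarity $\epsilon$ with $\mathcal O(\epsilon^{-3})$ calls under mean-square generalized smoothness. That bound hides a factor $K^{5/2}\theta^{-3}$ and requires a subquadratic smoothness function. It also allows some objectives to end up worse than they started. Its optimality rests on hard instances that change with $\epsilon$, so a single problem might cost much less. This raises two questions.

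> *Must the $\epsilon^{-3}$ term grow with the number of objectives or with the confidence? Does any fixed problem require order $\epsilon^{-3}$ calls?*

The answer to both is no.

### 1.1 Our Contributions

**Objectives and confidence have additive cost.** Theorem 1 removes $K$ and $\theta$ from the leading term, including their logarithms. It returns a single point that harms no objective. It imposes no growth restriction and also covers noise with infinite variance.

**Anchored preference vectors.** Making every gradient estimate accurate at every step would multiply the cost by a logarithm. We allow inaccurate estimates and tie the preference vector to an anchor chosen before the errors occur. The same anchor bounds the total harm to each objective.

**Rates below $\epsilon^{-3}$.** Theorem 2 gives $o(\epsilon^{-3})$ on every problem covered by ClipVR-MGDA, and $\epsilon^{-2}\log\log(1/\epsilon)$ on tame problems with a bounded sublevel set. Theorem 3 lowers the exponent using boundedness alone. Theorem 4 gives lower bounds for Theorem 1 and for the tame rate.

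## 2 Related Works

**Multi-objective optimization.** MoCo+ (Fernando et al., 2024) attains $\mathcal O(\epsilon^{-3})$ for smooth objectives with bounded gradients. Zhang et al. (2024) and Yang et al. (2026) obtain $\mathcal O(\epsilon^{-4})$ in generalized-smooth settings. Chayti et al. (2026) combine entropic weight updates with momentum and pay $\sqrt{\log K}$ in a regret constant. Our weights are related to the exponential multiplier method (Tseng and Bertsekas, 1993). Mixing them with the uniform vector follows Herbster and Warmuth (1998).

**Variance reduction.** We use the SPIDER recursion (Fang et al., 2018), whose worst-case order is optimal (Arjevani et al., 2023). Fradin et al. (2026) and Jiang (2027) determine single-objective rates under heavy tails, and the former also use clipping for high-probability bounds. Repeating a method and validating its outputs (Ghadimi and Lan, 2013) multiplies the leading term by $\log(1/\theta)$. We know of no earlier bound for this class with an additive confidence term, even for $K=1$. Theorem 3 adapts multilevel Monte Carlo (Heinrich, 2001) and nested variance reduction (Zhou et al., 2018) to nets of the trajectory.

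**Generalized smoothness and fixed-problem rates.** Li et al. (2023) analyze nonconvex problems with subquadratic smoothness functions. Fatkhullin et al. (2022) obtain fast rates by restarting variance reduction under a global Łojasiewicz inequality with known exponent. We borrow their use of restarts, but assume no global inequality and use no exponent. Josz (2023) treats exact gradient descent on definable functions. Hinder and Jiang (2026) study asymptotic rates, including little-$o$ improvements.

## 3 Preliminaries on Generalized-Smooth and Tame Functions

Fix $p\in(1,2]$ and set $\kappa=p/(p-1)$. Finite variance corresponds to $p=\kappa=2$. The constants $C,c>0$, and the $\mathcal O(\cdot)$ constants in the proofs, depend only on $p$ unless stated otherwise.

**Definition 1.** Let $g:[0,\infty)\to(0,\infty)$ be non-decreasing. A stochastic objective is *$g$-smooth in $p$-th mean* if, for all $x,y$,

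$$\mathbb E\|\nabla f(x;\xi)-\nabla f(y;\xi)\|^p\le g(\|\nabla f(x)\|)^p\|x-y\|^p .$$

For $p=2$, this is Assumption 3 of Anonymous (2026) without its growth restriction. That paper allows an open domain, but its assumption forces the domain to be $\mathbb R^m$. Indeed, gradients are bounded on bounded subsets, so its ball condition makes the domain closed as well as open.

**Definition 2.** A map is *tame* if its restriction to each open ball is definable in some o-minimal structure on the real field.

Real-analytic maps and semialgebraic maps are tame (van den Dries and Miller, 1996).

## 4 Multi-Objective Optimization and Existing Algorithms

### 4.1 Problem Formulation

Let $\nabla F(x)$ have columns $\nabla f^k(x)$, and let $\Delta_K$ be the probability simplex. A point is *$\epsilon$-Pareto stationary* if

$$s(x):=\min_{w\in\Delta_K}\|\nabla F(x)w\|\le\epsilon .$$

This condition alone can be met by optimizing $f^1$ and ignoring the other objectives. We therefore also require the output to lie in

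$$\mathcal S:=\{x: f^k(x)\le f^k(x_0)\ \text{ for all }k\}.$$

Our bounds use the largest simultaneous improvement, which is the merit function of Tanabe et al. (2024):

$$\Gamma:=\sup_x\min_k\big(f^k(x_0)-f^k(x)\big).$$

An algorithm repeatedly chooses finitely many points, draws a fresh $\xi$, and receives $\nabla F(x;\xi)$ at each point. Each point counts as one *call*. As in Anonymous (2026), a call returns all $K$ columns, and their noises may be correlated.

### 4.2 Existing Stochastic Algorithms for MOO

Table 1 compares the bounds. For ClipVR-MGDA, the factor $K^{5/2}$ is stated in its Appendix F. The factor $\theta^{-3}$ comes from its choice $\eta_1\propto\theta\epsilon$ and its cost $\mathcal O(\eta_1^{-3})$.

**Table 1.** Oracle calls for $p=2$, with $\lambda=\log(8K/\theta)$. GS denotes generalized smoothness, and msGS its mean-square form.

| Result | Smoothness | Further conditions | Calls |
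|---|---|---|---|
| Zhang et al. (2024) | GS | subquadratic growth | $\mathcal O(\epsilon^{-4})$ |
| MoCo+ | standard | bounded gradients | $\mathcal O(\epsilon^{-3})$ |
| ClipVR-MGDA | msGS | subquadratic growth | $\mathcal O(K^{5/2}\theta^{-3}\epsilon^{-3})$ |
| **Theorem 1** | msGS | none | $\mathcal O(\epsilon^{-3}+\epsilon^{-2}\lambda\log^3\lambda)$ |
| **Theorem 2(a)** | msGS | none | $o(\epsilon^{-3})$ on each problem |
| **Theorem 2(b)** | msGS | bounded $\mathcal S$, tame $F$ | $\mathcal O(\epsilon^{-2}\log\log\epsilon^{-1})$ on each problem |
| **Theorem 3** | msGS | bounded $\mathcal S$, $m\ge2$ | $\tilde{\mathcal O}(\epsilon^{-3+1/(m-1)})$ |

## 5 MGDA with Anchored Multi-Gradient Variance Reduction

### 5.1 Algorithm Design

The inputs are $x_0,\epsilon,\theta,p$ and the constants $\sigma,L$ of Section 5.2, with $\epsilon\le\sigma$. Set

$$\lambda=\log\frac{8K}{\theta},\qquad q=\Big\lfloor\frac\sigma\epsilon\Big\rfloor,\qquad h=\frac{\epsilon}{4L},\qquad a=\frac{\epsilon}{1600}.$$

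Step $t$ belongs to epoch $i(t)=\lfloor t/q\rfloor+1$. Epoch $i$ uses

$$\lambda_i=1+\frac\lambda i,\qquad b_i=\frac a{\lambda_i},\qquad \rho_i=4b_i,\qquad n_i=\Big\lceil\lambda_i\Big(\frac{14\sigma}a\Big)^{\kappa}\Big\rceil,\qquad n_i'=\Big\lceil\frac{n_i}q\Big\rceil .$$

Write $\operatorname{clip}_b$ for projection onto the ball of radius $b$ about the origin. The *center* of a list of vectors is a member that minimizes the radius needed to cover more than half of the list. All batches below are fresh and are shared across objectives.

**Algorithm 1 (AnchorVR-MGDA).** Start with the uniform anchor $\pi_1\in\Delta_K$. For $t=0,1,\dots$, with $i=i(t)$:

1. **Estimate.** If $q$ divides $t$, let $c_i^k$ be the center of $\lceil8(\lambda+2\log i)\rceil$ samples of $\nabla f^k(x_t;\xi)$, and set
$$v_t^k=c_i^k+\sum_{l=1}^{n_i}\operatorname{clip}_{b_i}\!\Big(\frac{\nabla f^k(x_t;\xi_l)-c_i^k}{n_i}\Big).$$
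Otherwise set
$$v_t^k=v_{t-1}^k+\sum_{l=1}^{n_i'}\operatorname{clip}_{b_i}\!\Big(\frac{\nabla f^k(x_t;\xi_l)-\nabla f^k(x_{t-1};\xi_l)}{n_i'}\Big).$$
2. **Balance.** Let $u_t$ attain
$$\nu_t=\max_{\|u\|\le1}\Big\{-\rho_i\log\sum_k\pi_i^k e^{-\langle v_t^k,u\rangle/\rho_i}\Big\}.$$
Define $w_t\in\Delta_K$ by $w_t^k=\pi_i^k e^{(\nu_t-\langle v_t^k,u_t\rangle)/\rho_i}$.
3. **Move or hold.** If $\nu_t>\epsilon/2$, *move*: set $x_{t+1}=x_t-hu_t$ and $\tilde w_t=w_t$. Otherwise *hold*: set $x_{t+1}=x_t$ and $\tilde w_t=\pi_i$.
4. **Re-anchor.** At the end of the epoch, set $\pi_{i+1}^k=\frac1{2K}+\frac1{2q}\sum_{\tau:\,i(\tau)=i}\tilde w_\tau^k$.
5. **Stop** once at least half of the steps so far are holds.

Let $T$ be the number of steps, and let $H$ be the later half of the hold times, rounded up. If $T\le q$, return any pair $(x_t,w_t)$ with $t\in H$. Otherwise select such a pair by the tournament of Lemma 6.

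Two features remove $K$ and $\theta$ from the leading term.

- **Decreasing confidence per epoch.** Early epochs are highly reliable and improve every objective. This margin absorbs later errors, so the extra batch factor $\lambda/i$ can decay.
- **Anchoring.** The vector $w_t$ depends on the estimation errors, but $\pi_i$ is fixed before the epoch. The relative entropy between them bounds the resulting bias.

### 5.2 Technical Assumptions

**Assumption 1.** Each $f^k$ is continuously differentiable, and $f^k(x_0)-\inf f^k\le F_{init}$.

**Assumption 2.** For all $x$ and $k$, we have $\mathbb E\nabla f^k(x;\xi)=\nabla f^k(x)$ and $\mathbb E\|\nabla f^k(x;\xi)-\nabla f^k(x)\|^p\le\sigma^p$, where $\sigma>0$.

**Assumption 3.** Each $f^k$ is $g$-smooth in $p$-th mean.

The assumptions of Anonymous (2026) imply these with $p=2$. Note that $\Gamma\le F_{init}$.

**Proposition 1.** *Let $M=\sup_{x\in\mathcal S}\max_k\|\nabla f^k(x)\|$. Then $M\le u+g(u)F_{init}/u$ for every $u>0$. If $L\ge g(M)$, then for all $x\in\mathcal S$ and all $y,k$,*

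$$\mathbb E\|\nabla f^k(x;\xi)-\nabla f^k(y;\xi)\|^p\le L^p\|x-y\|^p,\tag{1}$$

$$f^k(y)\le f^k(x)+\langle\nabla f^k(x),y-x\rangle+\tfrac L2\|y-x\|^2.\tag{2}$$

Fix any such $L$. The smoothness constant used by ClipVR-MGDA is one admissible choice.

### 5.3 Convergence Analysis

**Theorem 1.** *Let Assumptions 1–3 hold, let $\theta\in(0,1)$, and let $0<\epsilon\le\min\{\sigma,\sigma^3/(L\Gamma)\}$. With probability at least $1-\theta$, Algorithm 1 returns $(\hat x,\hat w)$ with*

$$\|\nabla F(\hat x)\hat w\|\le\epsilon\qquad\text{and}\qquad f^k(\hat x)\le f^k(x_0)\ \text{ for all }k,$$

*after at most $C(\sigma/\epsilon)^\kappa\big(L\Gamma/(\sigma\epsilon)+\lambda\log^{\kappa+1}\lambda\big)$ calls. For $p=2$, this bound is*

$$C\Big(\frac{L\Gamma\sigma}{\epsilon^3}+\frac{\sigma^2}{\epsilon^2}\,\lambda\log^3\lambda\Big).$$

The *restarted method* needs no target accuracy. Set $z_0=x_0$ and $\epsilon_j=2^{-j}\sigma$. For $j\ge1$, obtain $z_j$ by running Algorithm 1 from $z_{j-1}$ with accuracy $\epsilon_j$ and failure probability $\theta/(2j^2)$. Let $N_j$ be the total number of calls through run $j$. Let $N(\epsilon)=N_j$ for the first $j$ with $\epsilon_j\le\epsilon$.

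**Theorem 2.** *Let Assumptions 1–3 hold. With probability at least $1-\theta$, every run satisfies $s(z_j)\le\epsilon_j$ and $F(z_j)\le F(z_{j-1})$ componentwise, and the following statements hold.*

*(a) There is a finite deterministic $B$ with $\sum_j\epsilon_j^{\kappa+1}N_j\le B$. In particular, for $p=2$,*

$$N(\epsilon)=o(\epsilon^{-3})\qquad\text{as }\epsilon\to0.$$

*(b) If $\mathcal S$ is bounded and $F$ is tame, then*

$$\limsup_{\epsilon\to0}\frac{N(\epsilon)}{(\sigma/\epsilon)^\kappa\log\log(1/\epsilon)}\le C.$$

The constant in (b) is independent of $m$, $K$, $L$, $\Gamma$ and $\theta$. One coercive objective suffices to make $\mathcal S$ bounded. With a different estimator, boundedness alone lowers the exponent.

**Theorem 3.** *Let Assumptions 1–3 hold with $p=2$. Suppose that $m\ge2$, that $\mathcal S$ has diameter at most $D>0$, and that $\epsilon\le\sigma$. With probability at least $1-\theta$, the method of Appendix C.3 returns an $\epsilon$-Pareto stationary point in $\mathcal S$ after*

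$$\tilde{\mathcal O}\Big(\frac{\sigma^2}{\epsilon^2}+\frac{L^2D^2}{\epsilon^2}\Big(\frac{\Gamma}{D\epsilon}\Big)^{\frac{m-2}{m-1}}\Big)$$

*calls. The hidden factor is polylogarithmic in $K/\theta$, $\sigma/\epsilon$ and $1+L\Gamma/\epsilon^2$, and is independent of $m$.*

**Theorem 4 (Lower bounds).**

*(a) Let $g\equiv L$, $\theta\le1/4$ and $\epsilon\le\min\{\sigma/8,\sqrt{LF_{init}/2}\}$. Consider all $K$-objective problems satisfying Assumptions 1–3, in all dimensions. Suppose that on each of them an algorithm returns an $\epsilon$-Pareto stationary point in $\mathcal S$ within $N$ calls, with probability at least $1-\theta$. Then*

$$N\ge c\Big(\frac\sigma\epsilon\Big)^\kappa\Big(\frac{LF_{init}}{\sigma\epsilon}+\log\frac K\theta\Big).$$

*(b) Let every objective be $f(x;\xi)=Lx^2/2-\xi x$, with $\xi\sim\mathcal N(\mu,\sigma^2)$. Fix an algorithm that reports $z_j$ after $N_j$ calls. For almost every $\mu$, almost surely, infinitely many $j$ satisfy $s(z_j)>\epsilon_j$ or $N_j>\frac15(\sigma/\epsilon_j)^2\log j$.*

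Thus Theorem 1 is minimax optimal up to a constant whenever its first term dominates. Theorem 2(b) has the optimal order for $p=2$.

The proof of Theorem 1 rests on two facts. The errors of each objective are small on average over every initial segment of the run (Appendix A). The losses caused by anchoring telescope across epochs (Appendix B). Appendix C proves the upper bounds, and Appendix D proves the remaining results.

## 6 Conclusion

In generalized-smooth stochastic MOO, the number of objectives and the confidence level affect only a lower-order term, even when no objective may be harmed. On each fixed finite-variance problem, the cost is of smaller order than $\epsilon^{-3}$. On tame problems with a bounded sublevel set, it has the same order as sequential mean estimation.

## References

- Anonymous. ClipVR-MGDA: Optimal stochastic algorithm for generalized-smooth multi-objective optimization. arXiv:2612.12134, 2026.
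- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- E. M. Chayti, A. Mirrokni, M. Jaggi. Geometry-aware multi-objective optimization: Norm-constrained oracles with entropic weight updates. arXiv:2610.13773, 2026.
- J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *C. R. Math.*, 2012.
- L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 1996.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*, 1964.
- I. Fatkhullin, J. Etesami, N. He, N. Kiyavash. Sharp analysis of stochastic optimization under global Kurdyka–Łojasiewicz inequality. *NeurIPS*, 2022.
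- U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.
- H. Fernando et al. Variance reduction can improve trade-off in multi-objective learning. *ICASSP*, 2024.
- A. Fradin, A. Sadiev, L. Condat, P. Richtárik. Tight lower bounds and optimal algorithms for stochastic nonconvex optimization with heavy-tailed noise. *AISTATS*, 2026.
- S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.
- S. Heinrich. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, 2001.
- M. Herbster, M. Warmuth. Tracking the best expert. *Mach. Learn.*, 1998.
- O. Hinder, Y. Jiang. Asymptotic lower bounds for continuous optimization. arXiv:2609.34303, 2026.
- D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.
- W. Jiang. Adaptive variance reduction under heavy-tailed gradient noise. arXiv:2612.48054, 2027.
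- C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. *Math. Program.*, 2023.
- H. Li, J. Qian, Y. Tian, A. Rakhlin, A. Jadbabaie. Convex and non-convex optimization under generalized smoothness. *NeurIPS*, 2023.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- H. Tanabe, E. H. Fukuda, N. Yamashita. New merit functions for multiobjective optimization and their properties. *Optimization*, 2024.
- P. Tseng, D. Bertsekas. On the convergence of the exponential multiplier method for convex programming. *Math. Program.*, 1993.
- Y. Yang, F. Zhuo, Z. Chen, H. Huang, Y. Zhou. From dual tracking to clipping: Provably faster distributionally robust multi-objective optimization. arXiv:2605.05660, 2026.
- Q. Zhang, P. Xiao, S. Zou, K. Ji. MGDA converges under generalized smoothness, provably. arXiv:2405.19440, 2024.
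- D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

# Appendix

## A Clipped Multi-Gradient Estimate Tracking

We use the Bernstein form of Theorem 3.4 of Pinelis (1994). Suppose a Euclidean martingale starts at zero and has increments of norm at most $A$. Suppose their conditional second moments sum to at most $W$ almost surely. Then its maximal norm exceeds $r$ with probability at most $2\exp(-r^2/(2W+2Ar/3))$.

**Lemma 1 (Clipped sums).** *Let $a\ge b>0$. Let $Y_1,\dots,Y_n$ be adapted random vectors with $\sum_l\mathbb E[\|Y_l\|^p\mid\mathcal F_{l-1}]\le ab^{p-1}$ almost surely. Put*

$$\delta=\max_{j\le n}\Big\|\sum_{l\le j}\big(\operatorname{clip}_b(Y_l)-\mathbb E[Y_l\mid\mathcal F_{l-1}]\big)\Big\|.$$

*Then $\mathbb E\exp((\delta-8a)/(4b))\le1$.*

*Proof.* For any vector $Y$,

$$\|Y-\operatorname{clip}_bY\|\le b^{1-p}\|Y\|^p,\qquad \|\operatorname{clip}_bY\|^2\le b^{2-p}\|Y\|^p.$$

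The total clipping bias is therefore at most $a$. The centered clipped terms form a martingale with $A=2b$ and $W=ab$. Hence $\mathbb P(\delta>a+r)\le2e^{-r/(2b)}$ for $r\ge3a$. Integrating this tail and using $a/b\ge1$ gives

$$\mathbb Ee^{\delta/(4b)}\le e^{a/b}+\int_{3a}^\infty\frac{e^{(a+r)/(4b)}}{4b}\,2e^{-r/(2b)}\,dr=e^{a/b}+2e^{-a/(2b)}\le e^{2a/b}.\qquad\square$$

The center rule is due to Nemirovski and Yudin; see Hsu and Sabato (2016).

**Lemma 2 (Mean estimation).** *Let $\mathbb E\|Z-\mathbb EZ\|^p\le\bar\sigma^p$ and $\gamma\ge1$.*

*(i) The center of $\lceil8\gamma\rceil$ independent copies of $Z$ is within $12\bar\sigma$ of $\mathbb EZ$ with probability at least $1-e^{-\gamma}$.*

*(ii) For $0<\alpha\le\bar\sigma$, one can estimate $\mathbb EZ$ within $\alpha$ from $\mathcal O(\gamma(\bar\sigma/\alpha)^\kappa)$ copies, with probability at least $1-2e^{-\gamma}$.*

*Proof.* (i) Call a copy good if it is within $4\bar\sigma$ of $\mathbb EZ$. Each copy is good with probability at least $3/4$. By Hoeffding's inequality, a strict majority is good with probability at least $1-e^{-\gamma}$. In that case any good copy covers a strict majority with radius $8\bar\sigma$, so the center does too. The center is therefore within $8\bar\sigma$ of a good copy.

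(ii) Take the center $\bar z$ from (i). Set $a'=\alpha/12$, $b'=a'/\gamma$ and $n=\lceil\gamma(13\bar\sigma/a')^\kappa\rceil$. Using fresh copies, return $\bar z+\sum_{l\le n}\operatorname{clip}_{b'}((Z_l-\bar z)/n)$. If $\bar z$ is accurate, the unclipped terms have total $p$-th moment at most $n^{1-p}(13\bar\sigma)^p\le a'(b')^{p-1}$. By Lemma 1 and Markov's inequality, the error exceeds $12a'$ with probability at most $e^{-\gamma}$. $\square$

Return to Algorithm 1. Call epoch $i$ *centered* if every $c_i^k$ is within $12\sigma$ of the gradient it estimates. Call step $t$ *regular* if it is executed, its epoch is centered, and $x_0,\dots,x_t\in\mathcal S$.

Let $\delta_i^k$ be the maximum of $\|v_t^k-\nabla f^k(x_t)\|$ over the regular steps of epoch $i$. Also define

$$\delta_i^0=\rho_i\log\sum_{k=1}^K\pi_i^ke^{\delta_i^k/\rho_i}\ge0 .$$

All these quantities are zero if the epoch has no regular step.

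**Lemma 3 (Average tracking error).** *There is an event $\mathcal E$, determined by the main loop and of probability at least $1-\theta/2$, on which every executed epoch is centered and*

$$\sum_{\tau<t}\delta^k_{i(\tau)}\le24at\qquad\text{for all }t\ge1\text{ and }k\in\{0,1,\dots,K\}.\tag{3}$$

*Proof.* By Lemma 2(i), some executed epoch fails to be centered with probability at most $Ke^{-\lambda}\sum_ii^{-2}\le\theta/4$.

Let $\mathcal G_i$ contain the history up to and including the centers of epoch $i$. Fix $k\ge1$. Let the $Y_l$ be the arguments of $\operatorname{clip}_{b_i}$ for objective $k$ in this epoch, replaced by zero at steps that are not regular. Regularity is known before these terms are sampled, and the regular steps form an initial segment of the epoch.

By Assumption 2, (1) and $qLh\le\sigma/4$, the conditional $p$-th moments of the $Y_l$ sum to at most

$$n_i^{1-p}(13\sigma)^p+q\,(n_i/q)^{1-p}(Lh)^p\le n_i^{1-p}(14\sigma)^p\le ab_i^{p-1}.$$

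Through a regular step $t$, their conditional means sum to $\nabla f^k(x_t)-c_i^k$. Lemma 1 therefore gives

$$\mathbb E\big[e^{(\delta_i^k-8a)/\rho_i}\mid\mathcal G_i\big]\le1.\tag{4}$$

The anchor $\pi_i$ is $\mathcal G_i$-measurable, so averaging (4) with weights $\pi_i^k$ proves it for $k=0$ as well.

The sequence $\rho_i$ increases. For $i\le J$, Jensen's inequality therefore allows us to replace the denominator in (4) by $\rho_J$. Since $\delta_i^k$ is $\mathcal G_{i+1}$-measurable, successive conditioning and Markov's inequality yield

$$\mathbb P\Big(\sum_{i\le J}\delta_i^k>12aJ\Big)\le e^{-4aJ/\rho_J}=e^{-J-\lambda}.$$

The sum of these probabilities over $J\ge1$ and $0\le k\le K$ is at most $2Ke^{-\lambda}=\theta/4$.

Outside these failure events, let $J=i(t-1)$. If $J=1$, the sum in (3) is at most $12at$. If $J\ge2$, then $qJ\le2t$, and the sum is at most $12aqJ\le24at$. $\square$

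## B Technical Lemmas for AnchorVR-MGDA

### B.1 The Anchored Preference Update

Let $V_t=(v_t^1,\dots,v_t^K)$ and $i=i(t)$. The definition of $w_t$ says that

$$\langle v_t^k,u_t\rangle=\nu_t-\rho_i\log(w_t^k/\pi_i^k).\tag{5}$$

The function maximized in step 2 has gradient $V_tw_t$ at $u_t$. Optimality over the unit ball gives $\langle V_tw_t,u_t\rangle=\|V_tw_t\|$. Averaging (5) with weights $w_t^k$ then gives

$$\nu_t=\|V_tw_t\|+\rho_i\,\mathrm{KL}(w_t\|\pi_i).\tag{6}$$

**Lemma 4 (Cost of anchoring).** *For every objective $k$ and every $1\le t\le T$,*

$$\sum_{\tau<t}\rho_{i(\tau)}\log\big(\tilde w_\tau^k/\pi_{i(\tau)}^k\big)\le16at .$$

*Proof.* Put $\ell_i=\log(1/\pi_i^k)$ and $J=i(t-1)$. Since $\pi_i^k\ge1/(2K)$, we have $0\le\ell_i\le\lambda$. The parameters satisfy $\rho_i\le4a$ and $\rho_J\lambda\le4aJ$. Each logarithm in epoch $J$ is at most $\ell_J$. For $J=1$, the sum is therefore at most $4at$.

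Let $J\ge2$. For each complete epoch $i<J$, concavity and step 4 give

$$\sum_{\tau:\,i(\tau)=i}\log\frac{\tilde w_\tau^k}{\pi_i^k}\le q\log\frac{2\pi_{i+1}^k}{\pi_i^k}=q(\log2+\ell_i-\ell_{i+1}).$$

Set $\rho_0=0$ and sum by parts. The whole sum is at most

$$q\sum_{i<J}\rho_i\log2+q\sum_{i\le J}(\rho_i-\rho_{i-1})\ell_i\le q(4aJ+\rho_J\lambda)\le8aqJ\le16at.\qquad\square$$

### B.2 Common Descent and Stationarity at Holds

**Lemma 5.** *On $\mathcal E$, the following statements hold.*

*(i) For all $t<T$ and all $k$, $f^k(x_t)\le f^k(x_0)-\epsilon^2t/(32L)$. Hence $T\le1+32L\Gamma/\epsilon^2$.*

*(ii) Every $t\in H$ satisfies $T\le4t+2$.*

*(iii) At least three quarters of the times $t\in H$ satisfy $\|\nabla F(x_t)w_t\|\le3\epsilon/4$. If $T\le q$, all of them do.*

*Proof.* (i) We use induction on $t$; the case $t=0$ is immediate. Let $1\le t<T$. By the induction hypothesis, all steps before $t$ are regular. For a move $\tau<t$ in epoch $i$, (2), (5) and $Lh/2=\epsilon/8$ give

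$$f^k(x_{\tau+1})-f^k(x_\tau)\le-h\Big(\frac{3\epsilon}8-\rho_i\log\frac{\tilde w_\tau^k}{\pi_i^k}-\delta_i^k\Big).$$

Since $t<T$, more than half of these $t$ steps are moves. Holds change no objective and contribute zero to the sum in Lemma 4. By that lemma and (3),

$$f^k(x_t)-f^k(x_0)\le-ht\Big(\frac{3\epsilon}{16}-40a\Big)\le-\frac{h\epsilon t}8=-\frac{\epsilon^2t}{32L}.$$

This completes the induction. The bound on $T$ follows from the definition of $\Gamma$.

(ii) There are $n_H\ge T/2$ holds. At least $\lfloor n_H/2\rfloor\ge(T-2)/4$ of them precede each $t\in H$.

(iii) Let $t$ be a hold in epoch $i$. Jensen's inequality gives

$$\sum_kw_t^k\delta_i^k-\rho_i\mathrm{KL}(w_t\|\pi_i)=\rho_i\sum_kw_t^k\log\frac{\pi_i^ke^{\delta_i^k/\rho_i}}{w_t^k}\le\delta_i^0 .$$

Together with (6), this yields

$$\|\nabla F(x_t)w_t\|\le\|V_tw_t\|+\sum_kw_t^k\delta_i^k\le\nu_t+\delta_i^0\le\frac\epsilon2+\delta_i^0 .$$

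Since $|H|\ge T/4$, (3) bounds the average of $\delta^0_{i(t)}$ over $H$ by $96a\le\epsilon/16$. At most a quarter of these values exceed $\epsilon/4$. If $T\le q$, they all equal $\delta_1^0\le24a<\epsilon/4$. $\square$

### B.3 Selecting the Output

We use a knockout tournament with increasingly reliable comparisons, in the manner of Feige et al. (1994). Call $\|\nabla F(x)w\|$ the *residual* of a pair $(x,w)$.

**Lemma 6.** *Suppose at least three quarters of a list of pairs have residual at most $3\epsilon/4$. With $\mathcal O((\sigma/\epsilon)^\kappa\lambda\log^{\kappa+1}\lambda)$ calls, one can select a pair whose residual is at most $\epsilon$ with probability at least $1-e^{-\lambda}$.*

*Proof.* Let $R=\lceil\log_2(2\lambda)\rceil$ and $\alpha=\epsilon/(8R)$. Draw $2^R$ pairs independently and uniformly from the list. In each match of round $r=1,\dots,R$, estimate both vectors $\nabla F(x)w$ within $\alpha$, using Lemma 2(ii) with $\gamma=2^r+4$. By convexity, that lemma applies with $\bar\sigma=\sigma$. The pair with the smaller estimated norm advances.

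Put $\beta_r=2^{-2^r-1}$. We claim that a given winner of round $r$ has residual above $3\epsilon/4+2r\alpha$ with probability at most $\beta_r$. This holds for the initial draws, since $\beta_0=1/4$.

For $r\ge1$, failure requires either an inaccurate estimate or that both independent entrants exceed the previous threshold. Its probability is at most

$$4e^{-2^r-4}+\beta_{r-1}^2\le2\beta_{r-1}^2=\beta_r.$$

The final threshold is $\epsilon$, and $\beta_R\le e^{-\lambda}$. Each of the $R$ rounds costs $\mathcal O(2^R(R\sigma/\epsilon)^\kappa)$ calls. $\square$

## C Proofs of the Final Convergence Guarantees

### C.1 Proof of Theorem 1

By Lemmas 3, 5 and 6, with probability at least $1-\theta$ the event $\mathcal E$ holds and the output has both required properties. This needs only $\epsilon\le\sigma$.

Let $n=(\sigma/\epsilon)^\kappa\ge q$, and let $I=\lceil T/q\rceil$ be the number of epochs. Epoch $i$ costs $\mathcal O(n\lambda_i+\lambda+\log i)$ calls. Since $\lambda\log(I/\lambda)\le I$,

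$$\sum_{i\le I}\lambda_i\le I+\lambda(1+\log I)\le2I+\lambda+\lambda\log\lambda .$$

Including the tournament, the total cost is

$$\mathcal O\big(n(I+\lambda\log^{\kappa+1}\lambda)+I(\lambda+\log I)\big).\tag{7}$$

Lemma 5(i) and $q\ge\sigma/(2\epsilon)$ give $I\le1+64L\Gamma/(\sigma\epsilon)$. The condition $\epsilon\le\sigma^3/(L\Gamma)$ and $\kappa\ge2$ then imply $I\le65n$. Hence $I(\lambda+\log I)=\mathcal O(n\lambda+nI)$, and (7) gives the stated bound. $\square$

### C.2 Proof of Theorem 2

A successful run ends in $\mathcal S$, so the same $L$ is valid for the next run. All runs succeed with probability at least $1-\sum_j\theta/(2j^2)\ge1-\theta$. We work on this event.

Let $\Gamma_j=\min_k(f^k(z_{j-1})-f^k(z_j))\ge0$. A sum of minima is at most the minimum of the sums, so $\sum_j\Gamma_j\le\Gamma$. Run $j$ has epoch length $2^j$ and confidence parameter $\lambda^{(j)}=\log(16Kj^2/\theta)$. Applying Lemma 5(i) and (ii) at its output time bounds its numbers of steps and epochs:

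$$T_j\le2+\frac{128L\Gamma_j}{\epsilon_j^2},\qquad I_j\le2+\frac{128L\Gamma_j}{\sigma\epsilon_j}.\tag{8}$$

**Part (a).** By (8), $\sum_j2^{-j}I_j\le2+128L\Gamma/\sigma^2$. Multiply the cost (7) of run $j$ by $2^{-(\kappa+1)j}$ and sum over $j$. The first term gives a constant multiple of $\sum_j2^{-j}I_j$. The other terms also have deterministically bounded sums, because $2^{-j}I_j$ is bounded and $\lambda^{(j)}$ grows logarithmically.

Passing from individual costs to the cumulative costs $N_j$ multiplies this weighted sum by at most $2$. Thus $\sum_j\epsilon_j^{\kappa+1}N_j\le B$. The terms of a convergent series tend to zero, and consecutive accuracies differ by a factor of two. This proves (a).

For part (b), we adapt the classical curve-selection proof of the Bochnak–Łojasiewicz inequality. We use two standard facts (van den Dries and Miller, 1996, Section 4):

- A point in the closure of a definable set is the endpoint of a continuous definable curve that otherwise lies in the set.
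- A definable function on $(0,1)$ is $C^1$ and monotone on some interval $(0,t_0)$.

**Lemma 7.** *Let $F$ be tame and $C^1$, let $Q$ be a closed ball, and let $y\in\mathbb R^K$ and $\eta>0$. There is $\delta>0$ such that every $x\in Q$ with $0<f^k(x)-y^k<\delta$ for all $k$ satisfies*

$$\min_k(f^k(x)-y^k)\le\eta\,s(x).$$

*Proof.* Suppose not. The functions $\nabla F$ and $s$ are definable on $Q$, so the set

$$A=\{x\in Q:\ \eta s(x)<\min_k(f^k(x)-y^k)\}$$

is definable. By compactness, its closure contains a point $x^*$ with $F(x^*)=y$. Choose a continuous definable curve with $x(0)=x^*$ and $x(t)\in A$ for $t>0$.

Put $\phi_k(t)=f^k(x(t))-y^k$. Each $\phi_k$ is positive for $t>0$ and tends to zero as $t\to0$. After shortening the interval, we may assume the following:

- The curve is $C^1$ for $t>0$ with monotone coordinates, so it has finite length.
- Every $\phi_k'$ is nonnegative.
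- One index $k_0$ minimizes $\phi_k'(t)$ throughout.

If $w$ attains $s(x(t))$, then

$$\phi_{k_0}'\le\sum_kw^k\phi_k'=\langle\nabla F(x(t))w,x'(t)\rangle\le s(x(t))\|x'(t)\|\le\eta^{-1}\phi_{k_0}\|x'(t)\|.$$

Thus $(\log\phi_{k_0})'$ is integrable near zero. This contradicts $\phi_{k_0}(t)\to0$. $\square$

**Part (b).** The vectors $F(z_j)$ decrease to a limit $y$, and

$$\Gamma_j\le\min_k(f^k(z_{j-1})-y^k).$$

Apply Lemma 7 with $Q\supseteq\mathcal S$ and $\eta=\sigma/(512L)$. For large $j$, either this minimum is zero or the lemma applies at $z_{j-1}$. In both cases $\Gamma_j\le\eta s(z_{j-1})\le2\eta\epsilon_j$. By (8),

$$T_j\le2+2^{j-1}\le2^j.$$

Every sufficiently late run therefore has one epoch and no tournament, and costs $\mathcal O(2^{\kappa j}\lambda^{(j)})$ calls. Since $\lambda^{(j)}/\log j\to2$, summing over runs gives $\limsup_jN_j/(2^{\kappa j}\log j)\le C$. Finally, $\epsilon_j\le\epsilon<2\epsilon_j$ implies $2^j<2\sigma/\epsilon$ and $\log j\sim\log\log(1/\epsilon)$. $\square$

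### C.3 Proof of Theorem 3

A long path in a bounded set must revisit the same neighborhoods. We store gradient estimates at several spatial scales and reuse them.

**The method.** Let $r_l=2^{-l}\sigma/L$. Let $J$ be the first index with $Lr_J\le\epsilon/16$, and put $\alpha=\epsilon/(16(J+1))$. Maintain initially empty sets $\mathcal P_0,\dots,\mathcal P_J$, with a matrix $V_l(z)$ stored at each $z\in\mathcal P_l$.

At the current point $x$, process $l=0,\dots,J$ in order. If no point of $\mathcal P_l$ is within $r_l$ of $x$, add $x$ to $\mathcal P_l$ and define its matrix as follows.

- For $l=0$, let $V_0(x)$ be an estimate of $\nabla F(x)$.
- For $l\ge1$, choose $z\in\mathcal P_{l-1}$ within $r_{l-1}$ of $x$. Let $V_l(x)$ be $V_{l-1}(z)$ plus an estimate of $\nabla F(x)-\nabla F(z)$.

Each estimate applies Lemma 2(ii) to all columns with shared samples and accuracy $\alpha$. Use $\bar\sigma=\sigma$ at level zero and $\bar\sigma=Lr_{l-1}$ otherwise. The $j$-th estimate overall uses $\gamma=\log(4Kj^2/\theta)$.

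Now take $z\in\mathcal P_J$ within $r_J$ of $x$. Let $d$ be the point of least norm in the convex hull of the columns $v^k$ of $V_J(z)$. If $\|d\|\le\epsilon/2$, return $x$. Otherwise move to $x-hd/\|d\|$, with $h=\epsilon/(4L)$.

**Correctness.** Suppose the iterates so far lie in $\mathcal S$ and all estimates so far are accurate. Then

$$\|v^k-\nabla f^k(x)\|\le(J+1)\alpha+Lr_J\le\epsilon/8.$$

If the method stops, this gives $s(x)\le5\epsilon/8$. Otherwise, $\langle v^k,d\rangle\ge\|d\|^2$ and (2) show that the move lowers every objective by at least $h\epsilon/4$.

The iterates therefore remain in $\mathcal S$ up to the first inaccurate estimate, and (1) justifies each value of $\bar\sigma$ used until then. An inaccurate estimate occurs with probability at most $\sum_j\theta/(2j^2)\le\theta$.

**Cost.** On the success event, the path has length at most $\Lambda=4\Gamma/\epsilon$. It has at most $16L\Gamma/\epsilon^2$ moves, so every $\gamma$ is logarithmic in the stated parameters. Each point of $\mathcal P_l$ costs $\tilde{\mathcal O}(L^2r_l^2/\epsilon^2)$ calls.

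The points of $\mathcal P_l$ lie on the path and are more than $r_l$ apart. There is only one if $r_l\ge D$. The length bound and a volume comparison therefore give

$$|\mathcal P_l|\le1+\min\{\Lambda/r_l,\ (3D/r_l)^m\}.$$

Bound the minimum by the geometric mean with weights $\frac{m-2}{m-1}$ and $\frac1{m-1}$. This gives

$$r_l^2|\mathcal P_l|\le r_l^2+\Lambda^{\frac{m-2}{m-1}}(3D)^{\frac m{m-1}}.$$

Summing over the $J+1$ levels proves the theorem. $\square$

## D Auxiliary Results and Lower Bounds

### D.1 Proof of Proposition 1

Write $f=f^k$. Assumptions 2 and 3 and Jensen's inequality give

$$\|\nabla f(z)-\nabla f(y)\|\le g(\|\nabla f(z)\|)\|z-y\|\qquad\text{for all }z,y.\tag{9}$$

Fix $x\in\mathcal S$ and $u>0$. As in Ekeland's variational principle, let $z$ minimize the coercive function $f(\cdot)+u\|\cdot-x\|$. Then $\|\nabla f(z)\|\le u$ and $u\|z-x\|\le f(x)-f(z)\le F_{init}$. Applying (9) at $z$ gives $\|\nabla f(x)\|\le u+g(u)F_{init}/u$.

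Monotonicity of $g$ now yields (1). Integrating (9), based at $x$, along the segment from $x$ to $y$ yields (2). $\square$

### D.2 Proof of Theorem 4(a)

**The first term** is the known single-objective bound, applied to $K$ identical objectives. It originates with Arjevani et al. (2023). We use Theorem 3 of Jiang (2027), with both moment orders equal to $p$ and both smoothness constants equal to $L'$.

That theorem concerns $L'$-smooth functions with initial gap at most $F_{init}$. The noise satisfies Assumption 2 and is $L'$-Lipschitz in $p$-th mean. Let $\epsilon\le\min\{\sigma,\sqrt{L'F_{init}}\}$. For any randomized algorithm making at most $cL'F_{init}\epsilon^{-2}(\sigma/\epsilon)^{\kappa-1}$ calls, it provides an instance on which the output has gradient norm above $4\epsilon/3$ with probability at least $3/4$.

Take $L'=L/2$. Minkowski's inequality gives Assumption 3, and the first term follows.

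**The second term.** Let $m=1$, $x_0=0$ and $f^k(x;\xi)=Lx^2/2-\xi^kx$. Set $\eta=(4\epsilon/\sigma)^\kappa\le1/4$. Let $Z$ equal $2\epsilon/\eta$ with probability $\eta$, and zero otherwise. Then

$$\mathbb EZ=2\epsilon,\qquad(\mathbb E|Z-\mathbb EZ|^p)^{1/p}\le4\epsilon\eta^{-1/\kappa}=\sigma .$$

Each $\xi^k$ below is distributed as $Z$, $-Z$ or $0$. The initial gaps are at most $2\epsilon^2/L\le F_{init}$, so all assumptions hold. Truncate the algorithm at $N$ calls and give it all $N$ samples. Write $\zeta=(1-\eta)^N\ge e^{-2\eta N}$.

First compare the instance $\xi^1=\dots=\xi^K=Z$ with the instance $\xi^1=\dots=\xi^K=-Z$. Their sets of $\epsilon$-stationary points are disjoint. Under either instance, all samples vanish with probability $\zeta$. The algorithm therefore fails on one of them with probability at least $\zeta/2$, so $\zeta\le2\theta$.

Next, under $P_0$, let the $\xi^k$ be independent copies of $Z$. Under $P_j$, replace $\xi^j$ by zero. The output $0$ is invalid under $P_0$, while $\mathcal S=\{0\}$ under each $P_j$. The sample laws under $P_0$ and under the mixture $K^{-1}\sum_jP_j$ must therefore have total variation distance at least $1/2$.

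Their likelihood ratio is $U/(K\zeta)$, where $U$ counts the coordinates that vanish in all samples. Under $P_0$, $U$ is binomial with parameters $(K,\zeta)$. The distance is thus at most $\frac12(K\zeta)^{-1/2}$, so $\zeta\le1/K$.

Multiplying the two bounds on $\zeta$ gives

$$4\eta N\ge\log\frac K{2\theta}\ge\frac12\log\frac K\theta .$$

The maximum of the two lower bounds is at least half their sum. $\square$

### D.3 Proof of Theorem 4(b)

This is the iterated-logarithm phenomenon of Farrell (1964); we give a direct proof. Draw $\mu\sim\mathcal N(0,\sigma^2)$, and put $\bar n_j=\lfloor\frac154^j\log j\rfloor$. Let $\mathcal H_j$ contain the algorithm's internal randomness and the first $\bar n_j$ samples. Given $\mathcal H_j$, the variable $\mu$ is Gaussian with some mean $\mu_j$ and variance

$$v_j=\frac{\sigma^2}{\bar n_j+1}\sim\frac{5\epsilon_j^2}{\log j}.$$

Set $y_j=Lz_j$ if $N_j\le\bar n_j$, and $y_j=0$ otherwise. Then $y_j$ is $\mathcal H_j$-measurable.

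Given $\mathcal H_j$, the variable $\mu_{j+2}$ is Gaussian with variance $v_j-v_{j+2}$. For large $j$, this variance is at least $5\epsilon_j^2/(2\log j)$, and so

$$\mathbb P\big(|\mu_{j+2}-y_j|>2\epsilon_j\mid\mathcal H_j\big)\ge\mathbb P\big(\mathcal N(0,1)>\sqrt{1.6\log j}\big)\ge1/j .$$

By the conditional Borel–Cantelli lemma along even $j$, these events occur infinitely often almost surely.

On the other hand, $\mathbb P(|\mu-\mu_{j+2}|>\epsilon_j)\le2j^{-1.6}$, which is summable. Hence $|y_j-\mu|>\epsilon_j$ infinitely often almost surely. For each such $j$, either $N_j>\bar n_j$ or $s(z_j)=|Lz_j-\mu|>\epsilon_j$. Fubini's theorem gives the claim for almost every $\mu$. $\square$

## E Frequently Asked Questions

**Q1. Do Theorems 2 and 3 contradict the $\Omega(\epsilon^{-3})$ lower bound?** No. That bound chooses a new problem for each $\epsilon$, in growing dimension. It remains valid, and Theorem 1 attains it.

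**Q2. Must the assumptions hold globally?** No. The upper bounds use unbiasedness, $\Gamma<\infty$, the noise bound on $\mathcal S$, and (1) for $x\in\mathcal S$ and $\|y-x\|\le\sigma/L$. These conditions hold for a nonnegative loss that is jointly analytic in parameters and data, with compactly supported data and weight decay. Such objectives are analytic and coercive, so Theorem 2(b) applies. This includes networks with tanh or softplus activations.

**Q3. What remains open?** The factor $\log^{\kappa+1}\lambda$ in the second term of Theorem 1 may be removable. Theorem 2(b) gives no bound on when its asymptotic regime begins. The gain in Theorem 3 shrinks with $m$, and we do not prove its exponent optimal for $m\ge3$. Finally, all bounds count oracle calls and assume that the convex balancing subproblem is solved exactly. We have not optimized the constants or evaluated the methods experimentally.
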